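\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathcal{R}}

\title{Correlated Sampling is Inversion: Connections between Replicability, One-Way Functions, and Almost-Injective Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun et al.~\cite{BGH23} turn differentially private algorithms into replicable ones by correlated sampling. For distributions given by circuits, they show that this step takes polynomial time if one-way functions can be inverted, and that it does not if rerandomizable public-key encryption exists. We ask whether their reduction can be reversed, and prove that it can. Polynomial-time correlated sampling is equivalent to function inversion, and it is hard on average if and only if one-way functions exist. The equivalence also boosts samplers: one that merely stays in the support and agrees with inverse-polynomial probability on nearby distributions yields one with the information-theoretically optimal agreement.

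The main ingredient may be of independent interest. From an \emph{arbitrary} one-way function and logarithmically many bits of advice, we build a pseudorandom generator that is injective on all but a negligible fraction of its seeds. As an application, one-way functions suffice to give a differentially private algorithm that has a replicable implementation but no efficient one.
\end{abstract}

\section{Introduction}

\emph{Correlated sampling} allows two parties who hold nearby distributions and share a random string to draw the same sample without communicating. With unbounded computation, distributions at total variation distance $\delta$ can be sampled so that the outputs differ with probability at most $2\delta/(1+\delta)$ \cite{Bro97,KT02,Hol09}. No strategy does better on all pairs at distance at most $\delta$ \cite{BGHKRS20}.

This primitive links privacy to replicability \cite{ILPS22}. Bun et al.~\cite{BGH23} show that a sufficiently private algorithm has nearby output distributions on two independent datasets, so that correlated sampling makes its two outputs equal. It is the only inefficient step in their equivalences, and they isolate it as a computational problem. For a circuit $C:\bits^m\to\bits^n$, let $D_C$ be the distribution of its output on a uniform input.

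\begin{definition}[{\cite[Definition 4.10]{BGH23}}]\label{def:implicit}
An \emph{implicit correlated sampler} is an algorithm $\B(C,\nu;r)$ whose output, over the random string $r$, is within distance $O(\nu)$ of $D_C$, and which satisfies
\[
\Pr_r[\B(C_0,\nu;r)\ne \B(C_1,\nu;r)]\le O\big(\dtv(D_{C_0},D_{C_1})+\nu\big)
\]
for all $C_0,C_1:\bits^m\to\bits^n$. It is \emph{efficient} if it runs in time $\mathrm{poly}(|C|,1/\nu)$.
\end{definition}

They construct an efficient sampler from an efficient inverter for circuits \cite[Theorem 4.9]{BGH23}, and rule one out assuming rerandomizable public-key encryption. We ask about the converse of their construction. \emph{Can a correlated sampler be used to invert functions?}

There are reasons to expect that it cannot. A sampler never returns a preimage, only a sample that anyone could have drawn. Its agreement guarantee is vacuous for a pseudorandom distribution and the uniform one, because these are statistically far apart. Moreover, the known hardness proof uses the sampler only to tell close pairs from far pairs. That task lies in statistical zero knowledge \cite{SV03}, whose hardness does not follow in a black-box way even from one-way permutations \cite{BDV17}.

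\subsection{Our Main Results}

\subsubsection{Equivalences}

We show that the answer is yes, even for samplers much weaker than those of Definition~\ref{def:implicit}. A \emph{weak} sampler need not have the right output distribution. It only has to land in the support with probability $1-\nu$. On pairs of circuits of size $\sigma$, it only has to agree with probability $1/\mathrm{poly}(\sigma)$, and only when their distance is below a small constant times $1/\sqrt{\log\sigma}$. At the other extreme, an \emph{optimal} sampler has marginal error $\nu$ and disagreement at most $2\delta/(1+\delta)+\nu$. Section~\ref{sec:prelim} has the formal definitions.

\begin{theorem}[Worst case]\label{thm:worst}
The following are equivalent.
\begin{enumerate}
\item There is an efficient inverter for circuits.
\item There is an efficient optimal correlated sampler.
\item There is an efficient implicit correlated sampler.
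\item There is an efficient weak correlated sampler.
\end{enumerate}
\end{theorem}

The implication from (1) to (3) is the theorem of Bun et al., so their hypothesis is necessary as well as sufficient. The average-case version of the problem characterizes ordinary one-way functions.

\begin{theorem}[Average case]\label{thm:avg}
The following are equivalent.
\begin{enumerate}
\item One-way functions exist.
\item Weak correlated sampling is hard on average.
\item Optimal correlated sampling is hard on average.
\end{enumerate}
\end{theorem}

\subsubsection{Almost-Injective Generators}

Our reduction needs a pseudorandom distribution that is nearly flat on its support. An arbitrary one-way function, whose preimage sets can have wildly different sizes, does not supply one directly. We show that this irregularity can be removed. Call an input of a function \emph{isolated} if no other input has the same image.

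\begin{theorem}\label{thm:inj-intro}
Suppose one-way functions exist. Then there are polynomial-time computable functions $F_{\lambda,j}$, for $j\in[4\lambda+2]$, and a sequence $j(\lambda)$, such that $F_{\lambda,j(\lambda)}$ is a pseudorandom generator that stretches its seed by more than $\lambda$ bits, and all but a $2^{-\Omega(\lambda)}$ fraction of its seeds are isolated. If the one-way function is secure against polynomial-size circuits, then so is the generator.
\end{theorem}

A generator with this much stretch is one-way. Thus, given $\log\lambda+O(1)$ bits of advice, every one-way function yields an almost-injective one.

\subsubsection{Replicable Implementations of Private Algorithms}

The conversion from privacy to replicability in \cite[Corollary 3.18]{BGH23} preserves the output distribution on every dataset, which is why it preserves every accuracy guarantee. One-way functions already prevent any efficient conversion from doing the same.

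\begin{theorem}\label{thm:dp}
Suppose there are one-way functions secure against polynomial-size circuits, and fix $\rho\in(0,1)$. For every sufficiently large power of two $L$, there are a constant $\nu>0$ and polynomial-size randomized circuits $\A_\lambda$, each taking $L$ samples, such that:
\begin{enumerate}
\item For all large $\lambda$, $\A_\lambda$ is $(L^{-0.9},L^{-3})$-differentially private.
\item For all polynomial-size randomized circuits $\R_\lambda$ and all large $\lambda$, either $\R_\lambda$ is not $\rho$-replicable, or $\dtv(\R_\lambda(S),\A_\lambda(S))>\nu$ for some dataset $S$.
\end{enumerate}
\end{theorem}

For these privacy parameters, the conversion of Bun et al.\ gives an exact but inefficient implementation whose replicability parameter tends to $0$ as $L$ grows. Theorem~\ref{thm:dp} concerns implementations of a given algorithm. It does not exhibit a statistical task on which every efficient replicable algorithm fails.

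\subsection{Overview of Proofs}

\paragraph{One-way functions imply almost-injective generators.}
Let $G$ be a pseudorandom generator, and let $\mu$ be the entropy of a seed given its image. To make $k$ copies of $G$ injective, we must append a hash of their seeds that is slightly longer than $k\mu$ bits. For that hash to be statistically harmless, it must be slightly shorter than $k\mu$ bits.

We create room between these requirements by pairing each $G(x_i)$ with a uniform decoy, in an order given by a secret bit $b_i$, and hashing $(b,x)$. A decoy almost never lies in the image of $G$. The pairs therefore determine $b$, and only about $k\mu$ bits remain to be pinned down. In the security proof we replace the decoys by outputs of $G$, which is legitimate because their seeds do not enter the hash. Now the pairs are independent of $b$, and $(b,x)$ has about $k(\mu+1)$ bits of entropy. A hash of length $k(\mu+\frac12)$ thus determines the input in the real experiment and is uniform in the modified one.

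\paragraph{Weak correlated sampling implies inversion.}
Hash the output of an almost-injective generator down to one bit more than its seed length. A mixture of $L$ random translates of the result is within $O(1/\sqrt L)$ of uniform. Yet a random point avoids all of the translates with probability at least $2^{-L}$.

Run the sampler on the uniform distribution to get a point $z$, and then on the mixture. If it returns $z$ again, it has in effect certified that some translate contains $z$. We choose the translations, so we choose which $L$ points are being tested for membership in the image. If the sampler cannot distinguish the image from uniform, then excluding these points from the image one at a time loses at most a factor of two each time. The sampler then gives false certificates too often. For $L=O(\log\lambda)$, the whole loss is polynomial.

\paragraph{Inversion implies optimal correlated sampling.}
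Following Holenstein \cite{Hol09}, we represent a distribution by the set of points under its histogram. Shared hash functions select sparse subsets of points, and each party stops at the first selected point under its own histogram. The inverter finds that point and verifies its height.

\subsection{Further Discussion of Related Work}

Ghazi, Kumar, and Manurangsi \cite{GKM21} used correlated sampling to obtain stable learners, and Kalavasis et al.~\cite{KKMV23} developed the connection independently of \cite{BGH23}. Later work on efficient replicability includes \cite{KKVZ24,NST26}. The separation of \cite{BGH23} is quoted in \cite{KKVZ24} under the assumption of one-way functions, but its proof uses rerandomizable public-key encryption. We know of no earlier hardness result for correlated sampling from arbitrary one-way functions. Our sampler in Section~\ref{sec:upper} refines the two-hash sampler of \cite{BGH23}, and it counts preimages by hashing as in \cite{IL89}. We include it to obtain the optimal constant and the average-case statement.

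Hashing the input of an arbitrary one-way function, as in \cite{HILL99}, makes it both injective and hard on an inverse-polynomial fraction of inputs. Bitansky, Paneth, and Wichs \cite{BPW16} upgrade this to injectivity using obfuscation. Exact injectivity faces Rudich's black-box barrier (see \cite{RS18}), which does not apply to almost-injectivity. Liu and Pass \cite{LP20} introduced entropy-preserving generators and built them from regular one-way functions. From arbitrary one-way functions they obtain a version that is secure only conditioned on an event of inverse-polynomial probability. Theorem~\ref{thm:inj-intro} replaces this conditioning by advice, and loses only negligible entropy. We are not aware of an earlier construction with this guarantee.

Two ideas in our proofs come from this literature. Replacing random strings by pseudorandom ones so that a determined choice becomes statistically hidden is the idea behind equivocal commitments \cite{DIO98}. Hohenberger, Koppula, and Waters \cite{HKW20} combine such a switch with the leftover hash lemma to hide a linear relation among encryption coins, and their argument suggested ours. Using a generator with a dense image to defeat a heuristic with small error follows \cite{LP20}.

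\subsection{Open Problems}

\begin{enumerate}
\item Our reduction loses a factor $2^{O(1/\delta^2)}$ when the sampler agrees only at distance $\delta$. Does a sampler that agrees only at distance $1/\mathrm{poly}(\sigma)$ still yield an inverter?
\item Can the advice in Theorem~\ref{thm:inj-intro} be removed? Theorems~\ref{thm:worst} and~\ref{thm:avg} need none, because their reductions guess it.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Logarithms are base two, and $U_n$ is uniform on $\bits^n=\F^n$. The size $|C|$ of a circuit is its description length, which is at least its numbers of inputs and outputs. Error parameters given to algorithms are reciprocals of integers. We let algorithms draw uniform integers from a range, ignoring the exponentially small error of doing so with coins.

\subsection{Hashing}

A uniformly random affine map over $\F$ is pairwise independent. We use the following form of the leftover hash lemma \cite{HILL99}.

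\begin{lemma}\label{lem:lhl}
Let $W\in\F^d$ and $Y$ be jointly distributed. Suppose that $\Pr[W=w\mid Y=y]\le 2^{-\ell-t}$ with probability at least $1-\beta$ over $(w,y)\sim(W,Y)$. For an independent uniform matrix $H\in\F^{\ell\times d}$,
\[
\dtv\big((H,Y,HW),(H,Y,U_\ell)\big)\le\beta+2^{-t/2}.
\]
\end{lemma}

\begin{proof}
Fix $y$, and let $\pi$ be the part of the conditional law of $W$ formed by atoms of mass at most $2^{-\ell-t}$. Write $|\pi|$ for its mass and $H\pi$ for its image under $H$. Distinct vectors collide with probability $2^{-\ell}$, so $\E_H\|H\pi-|\pi|U_\ell\|_2^2\le\|\pi\|_2^2\le2^{-\ell-t}$. By Cauchy--Schwarz, the expected $\ell_1$ distance is at most $2^{-t/2}$. The remaining atoms have mass at most $\beta$ on average over $y$.
\end{proof}

\subsection{Correlated Sampling}

A \emph{pair} consists of two circuits $C_0,C_1:\bits^m\to\bits^n$. Its size is $\sigma=|C_0|+|C_1|\ge2$, and its distance is $\delta=\dtv(D_{C_0},D_{C_1})$. A sampler $\B(C,\nu;r)$ outputs an $n$-bit string, and reads as much of its random tape $r$ as it needs.

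\begin{definition}\label{def:correct}
Fix a pair and an error parameter $\nu$, and let $Z_e=\B(C_e,\nu;r)$ for a common uniform $r$.
\begin{itemize}
\item $\B$ is \emph{optimally correct} if $\dtv(Z_e,D_{C_e})\le\nu$ for both $e$, and $\Pr[Z_0\ne Z_1]\le\frac{2\delta}{1+\delta}+\nu$.
\item For $a\ge8$, $\B$ is \emph{$a$-weakly correct} if $\Pr[Z_e\notin\mathrm{supp}(D_{C_e})]\le\nu$ for both $e$, and
\[
\delta\le\frac1{a\sqrt{\log\sigma}}\quad\Longrightarrow\quad\Pr[Z_0=Z_1]\ge\sigma^{-a}.
\]
\end{itemize}
An \emph{optimal sampler} is optimally correct for all pairs and all $\nu$. A \emph{weak sampler} is $a$-weakly correct for all pairs and all $\nu$, for some constant $a$.
\end{definition}

For $\nu\le1/4$, optimal correctness implies $a$-weak correctness, because it gives agreement at least $1/2$ when $\delta\le1/8$.

\begin{definition}
A notion of correctness is \emph{hard on average} if there are a probabilistic polynomial-time (PPT) generator of pairs $\mathtt{Gen}(1^\lambda)$ and an integer $c\ge1$ with the following property. For every efficient $\B$ and all large $\lambda$, with probability at least $\lambda^{-c}$ over the pair, $\B$ is not correct at $\nu=\lambda^{-c}$. Weak correlated sampling is hard on average if $a$-weak correctness is hard on average for every $a\ge8$.
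\end{definition}

\subsection{Inverters and Pseudorandom Generators}

An algorithm inverts a circuit $f$ \emph{with error $\gamma$} if, given $f(x)$ for a uniform $x$, it finds a preimage with probability at least $1-\gamma$. An \emph{efficient inverter for circuits} is a single randomized algorithm that does this for every given $f$ and $\gamma$ in time $\mathrm{poly}(|f|,1/\gamma)$ \cite[Definition 4.11]{BGH23}. One-way functions have their standard meaning, with security against PPT algorithms unless stated otherwise.

A \emph{test} is a randomized algorithm with a one-bit output. Its signed advantage against $G:\bits^m\to\bits^n$ is
\[
\adv_G(T)=\Pr[T(G(U_m))=1]-\Pr[T(U_n)=1].
\]
We rely on the following classical results. The third item is their black-box form, used in this way in \cite{ABKMR06}.

\begin{theorem}[\cite{Yao82,HILL99}]\label{thm:hill}\leavevmode
\begin{enumerate}
\item If one-way functions exist, then so do pseudorandom generators $G_\lambda:\bits^\lambda\to\bits^{2\lambda}$. The same holds with security against polynomial-size circuits.
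\item If one-way functions do not exist, then for every polynomial-time family $f_\lambda$ and every polynomial $q$, some PPT algorithm inverts $f_\lambda$ with error $1/q(\lambda)$ for infinitely many $\lambda$.
\item From a circuit $f$ and $1^t$ one can compute in polynomial time a circuit $G:\bits^\lambda\to\bits^{2\lambda}$, with $\lambda\ge|f|+t$, such that the following holds. For every constant $c$ there is a PPT oracle algorithm that, given $f$, $1^t$, and access to any test $T$ with $\adv_G(T)\ge\lambda^{-c}$, inverts $f$ with error $1/t$.
\end{enumerate}
\end{theorem}

Our tests will have advantages of unknown sign. A device of Brakerski and Goldreich \cite{BG11} keeps them from cancelling.

\begin{lemma}\label{lem:sign}
Let $T_w$ be tests indexed by a random variable $w$. There is a test $T^*$, using one draw of $w$, one evaluation of $G$, and three calls to $T_w$, such that $\adv_G(T^*)\ge\frac12\big(\E_w|\adv_G(T_w)|\big)^2$.
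\end{lemma}

\begin{proof}
On input $y$, draw $w$ and compute $\xi=T_w(G(U_m))-T_w(U_n)$ with fresh randomness. Output $1$ with probability $(1+\xi\,T_w(y))/2$. Since $\E[\xi\mid w]=\adv_G(T_w)$, the advantage is $\frac12\E_w[\adv_G(T_w)^2]$. Apply Jensen's inequality.
\end{proof}

\subsection{Privacy and Replicability}

An algorithm $\A$ is $(\varepsilon,\delta')$-\emph{differentially private} \cite{DMNS06} if $\Pr[\A(S)\in O]\le e^\varepsilon\Pr[\A(S')\in O]+\delta'$ for every set $O$ and all datasets $S,S'$ differing in one entry. An algorithm $\R$ is $\rho$-\emph{replicable} \cite{ILPS22} if $\Pr[\R(S;r)=\R(S';r)]\ge1-\rho$ whenever $S,S'$ are independent i.i.d.\ samples from one distribution and $r$ is uniform.

\section{One-Way Functions Imply Almost-Injective Generators}\label{sec:inj}

We prove Theorem~\ref{thm:inj-intro} as a reduction that applies to any circuit $G$, secure or not.

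\begin{theorem}\label{thm:inj}
Let $\lambda\ge2$, let $G:\bits^\lambda\to\bits^{2\lambda}$ be a circuit, and set $k=8\lambda^3$ and $\eta=(k+2)2^{-\lambda}$. From $G$ and $j\in[4\lambda+2]$ one can compute in polynomial time a circuit $F_j:\bits^N\to\bits^{N'}$ with $N'\ge N+\lambda+1$. There is a PPT oracle algorithm $\mathtt{Red}$ such that, for some index $j=j^*(G)$:
\begin{enumerate}
\item All but an $\eta$ fraction of the inputs of $F_j$ are isolated.
\item Every test $T$ satisfies $\big|\adv_{F_j}(T)-3k\cdot\adv_G(\mathtt{Red}^T_{G,j})\big|\le\eta$.
\end{enumerate}
\end{theorem}

\begin{algo}[The generator $F_j$]\label{alg:F}
Let $\ell=jk/4$.

\noindent\textbf{Input:} A matrix $H\in\F^{\ell\times k(\lambda+1)}$ and, for each $i\in[k]$, a bit $b_i$, a seed $x_i\in\bits^\lambda$, and a decoy $u_i\in\bits^{2\lambda}$.
\begin{enumerate}
\item Let $Y_i=(G(x_i),u_i)$ if $b_i=0$, and $Y_i=(u_i,G(x_i))$ if $b_i=1$.
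\item Let $Y=(Y_1,\dots,Y_k)$ and $W=(b_1,x_1,\dots,b_k,x_k)$.
\item Return $(H,Y,HW)$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:inj}]
The stretch of Algorithm~\ref{alg:F} is $4k\lambda+\ell-k(3\lambda+1)\ge k\ge\lambda+1$.

Let $d(x)=\log|G^{-1}(G(x))|\in[0,\lambda]$ and $\mu=\E\,d(U_\lambda)$. Take $j^*$ to be an integer nearest to $4\mu+2$, so that
\begin{equation}\label{eq:ell}
k\mu+3k/8\le\ell\le k\mu+5k/8.
\end{equation}
Put $\Delta=\sum_i d(x_i)$. By Hoeffding's inequality, each of the events $\Delta>k\mu+k/4$ and $\Delta<k\mu-k/4$ has probability at most $\exp(-k/(8\lambda^2))=e^{-\lambda}$.

\paragraph{Step 1: Most inputs are isolated.}
Except with probability $k2^{-\lambda}+e^{-\lambda}$, no decoy lies in the image of $G$ and $\Delta\le k\mu+k/4$. Fix such $b,x,u$. Exactly one entry of each $Y_i$ lies in the image of $G$. Any input with the same output therefore has the same $H$, $b$, and $u$, and has seeds $x'_i$ with $G(x_i')=G(x_i)$. By \eqref{eq:ell} there are at most $2^\Delta\le2^{\ell-k/8}$ such tuples $x'$. Each $x'\ne x$ gives the same hash value with probability $2^{-\ell}$ over $H$. The probability of not being isolated is thus at most $k2^{-\lambda}+e^{-\lambda}+2^{-k/8}\le\eta$.

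\paragraph{Step 2: With pseudorandom decoys, the hash is uniform.}
For $0\le t\le k$, let $X_t$ be the output of Algorithm~\ref{alg:F} when $u_1,\dots,u_t$ are drawn independently from $D_G$ and the rest of the input is uniform. Then $X_0=F_j(U_N)$. In the experiment defining $X_k$,
\[
\Pr[b_i=\beta,\ x_i=\xi,\ Y_i=(y_0,y_1)]=\tfrac12\cdot2^{-\lambda}\cdot\mathbf 1[G(\xi)=y_\beta]\cdot D_G(y_{1-\beta}).
\]
Summing over $\beta$ and $\xi$ shows that $Y_i$ consists of two independent draws from $D_G$. Dividing, the conditional probability of a consistent $(\beta,\xi)$ given $Y_i$ is $2^{-1-d(\xi)}$. The indices $i$ are independent, so the conditional probability of the realized $W$ given $Y$ is $2^{-k-\Delta}$. Except with probability $e^{-\lambda}$,
\[
k+\Delta\ge k\mu+3k/4\ge\ell+k/8.
\]
By Lemma~\ref{lem:lhl}, $X_k$ is within $e^{-\lambda}+2^{-k/16}\le\eta$ of $X'_0=(H,Y,U_\ell)$, where $Y$ consists of $2k$ independent draws from $D_G$.

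\paragraph{Step 3: The reduction.}
For $0\le t\le2k$, obtain $X'_t$ from $X'_0$ by replacing the first $t$ of these draws by uniform strings. Then $X'_{2k}=U_{N'}$.

On input $y\in\bits^{2\lambda}$, $\mathtt{Red}$ chooses uniformly among the $3k$ transitions $X_{t-1}\to X_t$ and $X'_{t-1}\to X'_t$. It places $y$ in the one position where the two hybrids differ, and samples everything else itself. It can do so because nothing else in either hybrid depends on a seed for that position. It runs $T$ on the result, and negates the answer for transitions of the first kind. The sum over transitions telescopes:
\[
3k\cdot\adv_G(\mathtt{Red}^T_{G,j})=\E T(X_0)-\E T(X_k)+\E T(X'_0)-\E T(X'_{2k}).
\]
By Step 2, this is within $\eta$ of $\adv_{F_j}(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inj-intro}]
Apply Theorem~\ref{thm:inj} to the generator $G_\lambda$ of Theorem~\ref{thm:hill}, with $j(\lambda)=j^*(G_\lambda)$. Suppose an efficient test $T$, which may be given $j$, has non-negligible absolute advantage at $j=j(\lambda)$. Apply Lemma~\ref{lem:sign} to the tests $\mathtt{Red}^T_{G_\lambda,j}$, with $j$ uniform in $[4\lambda+2]$. The result is an efficient test with non-negligible advantage against $G_\lambda$, a contradiction.
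\end{proof}

\section{Equating Correlated Sampling and Inversion}

\subsection{Weak Correlated Sampling Implies Inversion}\label{sec:lower}

We show that a weak sampler breaks every candidate generator.

\begin{proposition}\label{prop:lower}
For all constants $a\ge8$ and $c_1$ there are an integer $c$, a PPT algorithm $\mathtt{Gen}$, and a PPT oracle algorithm $\mathtt{Dist}$ such that the following holds for all large $\lambda$. Let $G:\bits^\lambda\to\bits^{2\lambda}$ have size at most $\lambda^{c_1}$, and let $\nu=\lambda^{-c}$. If $\B$ is $a$-weakly correct at $\nu$ with probability at least $1-\nu$ over the pair $\mathtt{Gen}(G)$, then $\adv_G(\mathtt{Dist}_G^{\B})\ge\lambda^{-c}$.
\end{proposition}

Let $F:\bits^N\to\bits^{N'}$ be one of the circuits $F_j$, let $\Omega=\F^{N+1}$, and let $L\ge2$ be a power of two. For a matrix $M\in\F^{(N+1)\times N'}$, write $Q_M$ for the distribution of $MF(U_N)$ and $I_M\subseteq\Omega$ for its support. A uniform $M$ has full row rank except with probability $2^{N+1-N'}\le2^{-\lambda}$. For $S=(s_1,\dots,s_L)\in\Omega^L$, define the circuit
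\[
C_{M,S}(i,x)=s_i+MF(x),\qquad i\in[L],\ x\in\bits^N.
\]
Let $C_{\mathrm{unif}}$ have the same $N+\log L$ input bits and output the first $N+1$ of them. Our hard pairs are $(C_{\mathrm{unif}},C_{M,S})$. Almost-injectivity is what makes these pairs close.

\begin{lemma}\label{lem:close}
If all but an $\eta$ fraction of the inputs of $F$ are isolated, then for uniform $M$ and $S$,
\[
\E\,\dtv(D_{C_{M,S}},U_{N+1})\le\frac1{\sqrt{2L}}+\eta.
\]
\end{lemma}

\begin{proof}
Let $J$ be the set of isolated inputs, and write $|J|=(1-\eta')2^N$. Their contribution to the probability of $z\in\Omega$ is
\[
P(z)=\frac1{L2^N}\sum_{i\in[L]}\sum_{x\in J}\mathbf 1[s_i+MF(x)=z].
\]
The values $F(x)$ for $x\in J$ are distinct, so the indicators are pairwise independent, each with mean $1/|\Omega|$. Hence $P(z)$ has mean $(1-\eta')/|\Omega|$ and standard deviation at most $2^{-N}/\sqrt{2L}$. Summing over $z$ gives $\E\|P-(1-\eta')U_{N+1}\|_1\le2/\sqrt{2L}$. The omitted parts of the two distributions each have mass $\eta'\le\eta$.
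\end{proof}

Call $v\in\Omega^L$ a \emph{miss} if none of its coordinates lies in $I_M$. The next lemma says that an algorithm which accepts many tuples but few misses distinguishes $F$ from uniform.

\begin{lemma}\label{lem:peel}
Let $M$ have full row rank, and let $V$ be a test on $\Omega^L$. For $i\in[L]$ and $v\in\Omega^L$, let $T_{i,v}(y)$ run $V$ on $v$ with its $i$th coordinate replaced by $My$. For uniform $i$ and $v$,
\[
L\cdot\E_{i,v}|\adv_F(T_{i,v})|\ \ge\ 2^{-L}\Pr[V(v)=1]-\Pr[V(v)=1\text{ and $v$ is a miss}].
\]
\end{lemma}

\begin{proof}
Let $p_i=\Pr[V(v)=1\text{ and }v_1,\dots,v_i\notin I_M]$. Fix $i$ and all coordinates other than the $i$th, and let $\psi(u)$ be the acceptance probability of $V$ when that coordinate is $u$. Every $u\in I_M$ has $Q_M(u)\ge2^{-N}=2/|\Omega|$, and $MU_{N'}$ is uniform on $\Omega$. So for uniform $u$,
\[
\E\big[\psi(u)\mathbf 1[u\in I_M]\big]\le\tfrac12\E_{u'\sim Q_M}\psi(u')=\tfrac12\E\psi(u)+\tfrac12\adv_F(T_{i,v}).
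\]
It follows that $\E\big[\psi(u)\mathbf 1[u\notin I_M]\big]\ge\frac12\E\psi(u)-|\adv_F(T_{i,v})|$. Multiply by the indicator of $v_1,\dots,v_{i-1}\notin I_M$ and average over the fixed coordinates to obtain
\[
p_i\ge\tfrac12p_{i-1}-\E_v|\adv_F(T_{i,v})|.
\]
By induction, $p_L\ge2^{-L}p_0-\sum_i\E_v|\adv_F(T_{i,v})|$.
\end{proof}

A correlated sampler gives exactly such an algorithm. For $z\in\Omega$, write $z+v=(z+v_1,\dots,z+v_L)$.

\begin{algo}[The test $V_{j,M}$]\label{alg:V}
\textbf{Input:} $v\in\Omega^L$. The circuits below are built from $F=F_j$.
\begin{enumerate}
\item Draw a random tape $r$ and compute $z=\B(C_{\mathrm{unif}},\nu;r)$.
\item Let $S=z+v$.
\item Accept if and only if $\B(C_{M,S},\nu;r)=z$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
There is a constant $c_2\ge1$, depending only on $c_1$, such that all the pairs above have size at most $\lambda^{c_2}$ when $L\le\lambda$. Let $L$ be the least power of two that is at least $4a^2c_2\log\lambda$, and let $\alpha=\lambda^{-ac_2}/4$. Then $\alpha2^{-L}$ is inverse polynomial in $\lambda$. Take $c$ large enough that $(4\lambda+3)\nu\le\alpha2^{-L}/4$.

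The algorithm $\mathtt{Gen}(G)$ draws $j\in[4\lambda+2]$, $M$, and $S$ uniformly, and outputs the pair $(C_{\mathrm{unif}},C_{M,S})$ built from $F_j$. Condition on $j=j^*(G)$ for now. Under this conditioning, $\B$ fails to be weakly correct with probability at most $(4\lambda+2)\nu\le1/4$.

\paragraph{Step 1: The test often accepts.}
Run Algorithm~\ref{alg:V} with uniform $M$ and $v$. Then $S$ is uniform and independent of $(M,r)$, so the pair is distributed as in $\mathtt{Gen}$ and is independent of $r$. By Lemma~\ref{lem:close} and Markov's inequality, with probability at least $1/2$ its distance is at most
\[
\sqrt{2/L}+2\eta\le\frac2{\sqrt L}\le\frac1{a\sqrt{\log\sigma}}.
\]
With probability at least $1/4$, this holds and $\B$ is weakly correct. Hence the test accepts with probability at least $\alpha$.

\paragraph{Step 2: It rarely accepts a miss.}
The point $z$ lies in the support of $D_{C_{M,S}}$ exactly when $z+s_i=v_i$ lies in $I_M$ for some $i$. If the test accepts a miss, then $\B(C_{M,S},\nu;r)$ is outside this support. That event has probability at most $\nu+(4\lambda+2)\nu\le\alpha2^{-L}/4$.

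\paragraph{Step 3: The distinguisher.}
For $w=(j,M,i,v)$, let $T_w$ be the test of Lemma~\ref{lem:peel} built from $V_{j,M}$. Average that lemma over $M$. Matrices without full row rank cost at most $2^{-\lambda}$, so
\[
L\cdot\E\big[\,|\adv_{F_j}(T_w)|\ \big|\ j=j^*\big]\ge\alpha2^{-L}-\alpha2^{-L}/4-2^{-\lambda}\ge\alpha2^{-L-1}.
\]
Now let $j$ be uniform. By Theorem~\ref{thm:inj},
\[
\E_w\big|\adv_G(\mathtt{Red}^{T_w}_{G,j})\big|\ge\frac1{4\lambda+2}\cdot\frac{\alpha2^{-L-1}/L-\eta}{3k}.
\]
This bound is inverse polynomial and does not depend on $c$. Let $\mathtt{Dist}$ be the test that Lemma~\ref{lem:sign} builds from this family, and choose $c$ large enough that its advantage is at least $\lambda^{-c}$.
\end{proof}

\subsection{Inversion Implies Optimal Correlated Sampling}\label{sec:upper}

\begin{proposition}\label{prop:upper}
From $C$ and $\nu$ one can compute, in time $\mathrm{poly}(|C|,1/\nu)$, a circuit $\Gamma_{C,\nu}$ and a number $\gamma\ge1/\mathrm{poly}(|C|,1/\nu)$. There is an efficient oracle sampler that is optimally correct on $(C_0,C_1)$ at $\nu$ whenever its oracle inverts both $\Gamma_{C_0,\nu}$ and $\Gamma_{C_1,\nu}$ with error $\gamma$.
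\end{proposition}

Let $C:\bits^m\to\bits^n$. Let $\tau=2^{-\kappa}$ be the largest power of two that is at most $\nu/32$, and let $\gamma=\tau/(8(m+\kappa+1))$. Write $n_C(y)=|C^{-1}(y)|$ and
\[
E_C=\{(y,t):y\in\bits^n,\ t\in\mathbb Z,\ 0\le t<n_C(y)\}\subseteq\F^{n+m},
\]
where $t$ is written in binary. Then $|E_C|=2^m$, and the first coordinate of a uniform element of $E_C$ has law $D_C$. For a pair at distance $\delta$, the two sets have intersection of size $(1-\delta)2^m$ and union of size $(1+\delta)2^m$.

With $g:\F^m\to\F^i$ and $h:\F^{n+m}\to\F^{m+\kappa}$ ranging over affine maps, define
\begin{align*}
\Phi_i(g,x)&=(g,\ C(x),\ g(x)), && 0\le i\le m+\kappa,\\
\Psi_i(g,h,x,t)&=(g,\ h,\ g(x),\ h(C(x),t)), && 0\le i\le m,\quad 0\le t<2^i.
\end{align*}
The circuit $\Gamma_{C,\nu}$ evaluates all of these on independent inputs. An inverter for it inverts each one with error $\gamma$, since we can fill in the other coordinates ourselves. We check every answer of the inverter.

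\begin{algo}[The optimal sampler]\label{alg:opt}\leavevmode

\noindent$\mathtt{Count}(y)$: For each $i\le m+\kappa$, let $p_i$ be the probability, over uniform $g$ and $v\in\F^i$, that the inverter finds a $\Phi_i$-preimage of $(g,y,v)$. Compute an estimate $\widehat p_i$ to additive error $\tau^2$ by sampling. Return $\max_i2^i(\widehat p_i-\tau^2)$.

\smallskip
\noindent$\mathtt{Find}(h,u)$: For each $i\le m$, perform $\lceil8\ln(1/\tau)\rceil$ trials. Each trial draws uniform $g$ and $v\in\F^i$, and asks for a $\Psi_i$-preimage of $(g,h,v,u)$. Return the set of points $(C(x),t)$ given by the preimages found.

\smallskip
\noindent\textbf{Main loop:} Repeat for $K=\lceil\ln(1/\tau)/\tau\rceil$ rounds.
\begin{enumerate}
\item Draw uniform $h$ and $u\in\F^{m+\kappa}$.
\item Let $\Lambda$ consist of the points $(y,t)\in\mathtt{Find}(h,u)$ with $t<\mathtt{Count}(y)$.
\item If $\Lambda$ is nonempty, stop at its first point $(y,t)$ and return $y$.
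\end{enumerate}
If no round stops, return $0^n$.
\end{algo}

We split the tape into $2K$ interleaved tracks. Each round uses one track for $(h,u)$ and one for its other coins. Two runs with the same $m,n,\nu$ therefore share $(h,u)$ in every round, and different rounds are independent. Polynomially many samples ensure that all estimates in a run are accurate except with probability $\tau$.

\begin{claim}\label{clm:count}
If its estimates are accurate, then $\mathtt{Count}(y)\le n_C(y)$. For uniform $(y,t)\in E_C$, we have $t<\mathtt{Count}(y)$ with probability at least $1-7\tau$.
\end{claim}

\begin{proof}
A preimage of $(g,y,v)$ exists with probability at most $n_C(y)/2^i$, which gives the first assertion.

For the second, take $i=\lceil\log n_C(y)\rceil+\kappa$, so that $q=n_C(y)/2^i\in(\tau/2,\tau]$. By pairwise independence and inclusion--exclusion, a preimage exists with probability at least $q-q^2/2$. Let $\beta(y)$ be the inverter's failure probability on $\Phi_i$ conditioned on $C(x)=y$. By a union bound over $x\in C^{-1}(y)$, a preimage exists but is not found with probability at most $q\beta(y)$. With accurate estimates,
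\[
\mathtt{Count}(y)\ge2^i\big(q(1-\tau-\beta(y))-2\tau^2\big)\ge n_C(y)\,(1-5\tau-\beta(y)).
\]
Summing over the possible values of $i$ gives $\E_{y\sim D_C}\beta(y)\le(m+\kappa+1)\gamma\le\tau$. Inaccurate estimates cost another $\tau$.
\end{proof}

\begin{claim}\label{clm:find}
For uniform $e\in E_C$ and uniform $h$, $\mathtt{Find}(h,h(e))$ contains $e$ with probability at least $1-6\tau$.
\end{claim}

\begin{proof}
Write $e=(y,t)$ and take $i=\lceil\log n_C(y)\rceil$. Then $t<2^i$ and $q=n_C(y)/2^i\in(1/2,1]$. In one trial for this $i$, we have $v\in g(C^{-1}(y))$ with probability at least $q-q^2/2\ge3/8$. Given $e$ and $h$, let $\beta_1$ be the probability that this happens but the inverter fails. Let $\beta_2$ be the probability that the query has a preimage with $(C(x'),t')\ne e$. The trial returns $e$ with probability at least $3/8-\beta_1-\beta_2$.

Take a union bound over $x\in C^{-1}(y)$, and then average over $e$ and $h$. This gives
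\[
\E\beta_1\le\sum_{i=0}^m2^{-m-i}\sum_{x}\sum_{t<2^i}\Pr_{g,h}[\text{the inverter fails on }\Psi_i(g,h,x,t)]\le(m+1)\gamma\le\tau/8.
\]
A union bound over $(x',t')$ gives $\E\beta_2\le2^{m+i}\cdot2^{-i}\cdot2^{-m-\kappa}=\tau$. By Markov's inequality, $\beta_1+\beta_2\le1/4$ except with probability $5\tau$. In that case each trial succeeds with probability at least $1/8$, and all of them fail with probability at most $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix any $X\subseteq E_{C_0}\cap E_{C_1}$. We will show that
\begin{equation}\label{eq:stop}
\Pr[\text{both runs stop at the same point of }X]\ge\frac{|X|2^{-m}}{1+\delta}-31\tau.
\end{equation}
Imagine that both runs execute all $K$ rounds. Call a round \emph{active} if $h^{-1}(u)$ meets $E_{C_0}\cup E_{C_1}$. This has probability at most $p=(1+\delta)\tau$. Call it \emph{good} if the intersection is a single point, which lies in $X$ and belongs to $\Lambda$ in both runs.

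Each $e\in X$ satisfies $h(e)=u$ with probability $\tau2^{-m}$. Given this, another point of the union does too with probability at most $2\tau$. By Claims~\ref{clm:count} and~\ref{clm:find}, the conditional probabilities that a given run omits $e$ from $\Lambda$ sum over $e\in X$ to at most $13\tau2^m$. So a round is good with probability $p'\ge\tau(|X|2^{-m}-28\tau)$. The probability that there is an active round and the first one is good is at least
\[
p'\sum_{i=0}^{K-1}(1-p)^i\ge\frac{p'(1-\tau)}{p}\ge\frac{|X|2^{-m}}{1+\delta}-29\tau.
\]
Except with probability $2\tau$, all estimates in both runs are accurate. Then Claim~\ref{clm:count} gives $\Lambda\subseteq E_C\cap h^{-1}(u)$ in every round of the run on $C$. Neither run stops before the first active round, and both stop at the same point if it is good. This proves \eqref{eq:stop}.

Taking $X=E_{C_0}\cap E_{C_1}$ bounds the disagreement by $2\delta/(1+\delta)+\nu$. For accuracy, apply \eqref{eq:stop} to the pair $(C,C)$ with $X=\{(y,t)\in E_C:y\in O\}$. The output lies in any set $O$ with probability at least $D_C(O)-\nu$, so its distribution is within $\nu$ of $D_C$.
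\end{proof}

\subsection{Proofs of the Equivalences}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Proposition~\ref{prop:upper} shows that (1) implies (2), and (2) immediately implies (3).

Assume (3), and let the integer $c_0\ge2$ bound the constants in Definition~\ref{def:implicit}. Run the sampler with error parameter $\nu/(4c_0)$. It leaves the support with probability at most $\nu$, and it agrees with probability at least $1/2$ when $\delta\le1/(4c_0)$. This gives (4) with $a=4c_0$.

Assume (4). Given a circuit $f$ and a target error $1/t$, compute $G$ as in Theorem~\ref{thm:hill}(3). Its size is at most $\lambda^{c_1}$ for an absolute constant $c_1$. Proposition~\ref{prop:lower} gives an efficient test with advantage $\lambda^{-c}$, and Theorem~\ref{thm:hill}(3) turns it into an inverter. If $\lambda$ is below the constant threshold of the proposition, we use exhaustive search. This gives (1).
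\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Assume (1), fix $a\ge8$, and let $G_\lambda$ be a pseudorandom generator. Use the pairs $\mathtt{Gen}(G_\lambda)$ and the integer $c$ from Proposition~\ref{prop:lower}. An efficient sampler that is $a$-weakly correct with probability at least $1-\lambda^{-c}$ for infinitely many $\lambda$ would break $G_\lambda$. This proves (2). The observation after Definition~\ref{def:correct} shows that (2) implies (3).

Finally, suppose that (1) fails. Fix any generator of pairs and any $c$, and put $\nu=\lambda^{-c}$. Define
\[
f_\lambda(\omega,e,x)=\big(1^\lambda,\ C_e,\ \Gamma_{C_e,\nu}(x)\big),
\]
where $(C_0,C_1)$ is the pair generated with coins $\omega$, $e$ is a bit, and surplus bits of $x$ are ignored. Any preimage under $f_\lambda$ contains a preimage under $\Gamma_{C_e,\nu}$. Let $\gamma_0(\lambda)$ be an inverse-polynomial lower bound on the values of $\gamma$ that occur. By Theorem~\ref{thm:hill}(2), some PPT algorithm inverts $f_\lambda$ with error $\gamma_0\nu/4$ for infinitely many $\lambda$. For those $\lambda$, by Markov's inequality, it inverts both $\Gamma_{C_0,\nu}$ and $\Gamma_{C_1,\nu}$ with error $\gamma_0$, except with probability $\nu/2$ over the pair. The sampler can recover $\lambda$ from $\nu$, so Proposition~\ref{prop:upper} shows that (3) fails.
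\end{proof}

\section{Application: Replicable Implementations of Private Algorithms}

We now prove Theorem~\ref{thm:dp} by treating the translations of Section~\ref{sec:lower} as data. Let $F$ be the generator of Theorem~\ref{thm:inj-intro}, secure against circuits. Put $\alpha=1-\rho$, and let $\theta$ be the power of two in $(\alpha/8,\alpha/4]$. The matrix $M$ is fixed in the proof.

\begin{algo}[The private algorithm $\A_\lambda$]
\textbf{Input:} A dataset $S=(s_1,\dots,s_L)\in\Omega^L$.
\begin{enumerate}
\item With probability $\theta$, return a uniform element of $\Omega$.
\item Otherwise, return $s_i+MF(x)$ for uniform $i\in[L]$ and $x\in\bits^N$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
We drop the subscript $\lambda$. Let $t=\lfloor(\log L)/20\rfloor$ and $\nu=\alpha^22^{-L}/72$.

\paragraph{Step 1: Choosing the matrix.}
Call an isolated input $x$ \emph{crowded} if more than $2^t$ isolated inputs $x'$ satisfy $MF(x')=MF(x)$. The differences $F(x')-F(x)$ are then more than $2^t$ distinct vectors in the kernel of $M$, so $t$ of them are linearly independent. For fixed $x$ and uniform $M$, this has probability at most $\binom{2^N}{t}2^{-(N+1)t}\le1/t!$. By Markov's inequality, we can fix an $M$ of full row rank for which at most a $2/t!$ fraction of inputs are crowded.

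The isolated inputs that are not crowded contribute at most $2^{t-N}$ to the probability of any point. For large $\lambda$, it follows that every $O\subseteq\Omega$ satisfies
\[
Q_M(O)\le2^{t+1}\frac{|O|}{|\Omega|}+\frac3{t!}.
\]

\paragraph{Step 2: Privacy.}
Suppose $S$ and $S'$ differ only in entry $i$. Since $\Pr[\A(S')\in O]\ge\theta|O|/|\Omega|$,
\[
\Pr[\A(S)\in O]\le\Pr[\A(S')\in O]+\frac{Q_M(O+s_i)}L\le\Big(1+\frac{2^{t+1}}{\theta L}\Big)\Pr[\A(S')\in O]+\frac3{t!}.
\]
For large $L$ we have $2^{t+1}/(\theta L)\le L^{-0.9}$. We also have $3/t!\le L^{-3}$, because $t!=L^{\Omega(\log\log L)}$.

\paragraph{Step 3: Hardness.}
Suppose that, for infinitely many $\lambda$, a polynomial-size $\R$ is $\rho$-replicable and within $\nu$ of $\A$ on every dataset. Draw a uniform dataset $S'$ and a tape $r$, put $z=\R(S';r)$, and define
\[
p(v)=\Pr_{S',r}[\R(z+v;r)=z],\qquad v\in\Omega^L.
\]
For uniform $v$, the dataset $z+v$ is uniform and independent of $(S',r)$. Replicability on the uniform distribution gives $\E\,p(v)\ge\alpha$.

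If $v$ is a miss, then $\Pr[\A(y+v)=y]=\theta/|\Omega|$ for every $y\in\Omega$. Therefore
\[
p(v)\le\sum_{y\in\Omega}\Pr[\R(y+v)=y]\le\theta+\beta(v),
\]
where $\beta(v)=\sum_y\max\{0,\ \Pr[\R(y+v)=y]-\Pr[\A(y+v)=y]\}$. Substituting $S=y+v$ in each term shows that $\E_v\beta(v)=\E_S\,\dtv(\R(S),\A(S))\le\nu$.

Let $V$ estimate $p(v)$ to within $\alpha/8$ with failure probability $\nu$, and accept if the estimate is at least $\alpha/2$. Since $\Pr[p(v)\ge5\alpha/8]\ge3\alpha/8$, the test accepts with probability at least $3\alpha/8-\nu\ge\alpha/4$. If it accepts a miss with an accurate estimate, then $\beta(v)\ge3\alpha/8-\theta\ge\alpha/8$. So it accepts a miss with probability at most $8\nu/\alpha+\nu\le\alpha2^{-L}/8$.

By Lemma~\ref{lem:peel}, some polynomial-size test $T_{i,v}$ has $|\adv_F(T_{i,v})|\ge\alpha2^{-L}/(8L)$. This is a positive constant, which contradicts the pseudorandomness of $F$.
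\end{proof}

\begin{thebibliography}{BGHKRS20}\small

\bibitem[ABK+06]{ABKMR06} E.~Allender, H.~Buhrman, M.~Kouck\'y, D.~van Melkebeek, and D.~Ronneburger. Power from random strings. \emph{SIAM J. Comput.}, 2006.

\bibitem[BDV17]{BDV17} N.~Bitansky, A.~Degwekar, and V.~Vaikuntanathan. Structure vs.\ hardness through the obfuscation lens. \emph{CRYPTO}, 2017.

\bibitem[BG11]{BG11} Z.~Brakerski and O.~Goldreich. From absolute distinguishability to positive distinguishability. In \emph{Studies in Complexity and Cryptography}, LNCS 6650, 2011.

\bibitem[BGH+20]{BGHKRS20} M.~Bavarian, B.~Ghazi, E.~Haramaty, P.~Kamath, R.~Rivest, and M.~Sudan. Optimality of correlated sampling strategies. \emph{Theory of Computing}, 2020. arXiv:1612.01041.

\bibitem[BGH+23]{BGH23} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. \emph{STOC}, 2023. arXiv:2303.12921.

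\bibitem[BPW16]{BPW16} N.~Bitansky, O.~Paneth, and D.~Wichs. Perfect structure on the edge of chaos. \emph{TCC}, 2016.

\bibitem[Bro97]{Bro97} A.~Broder. On the resemblance and containment of documents. \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[DIO98]{DIO98} G.~Di Crescenzo, Y.~Ishai, and R.~Ostrovsky. Non-interactive and non-malleable commitment. \emph{STOC}, 1998.

\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[GKM21]{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. User-level differentially private learning via correlated sampling. \emph{NeurIPS}, 2021.

\bibitem[HILL99]{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.

\bibitem[HKW20]{HKW20} S.~Hohenberger, V.~Koppula, and B.~Waters. Chosen ciphertext security from injective trapdoor functions. \emph{CRYPTO}, 2020.

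\bibitem[Hol09]{Hol09} T.~Holenstein. Parallel repetition: Simplification and the no-signaling case. \emph{Theory of Computing}, 2009.

\bibitem[IL89]{IL89} R.~Impagliazzo and M.~Luby. One-way functions are essential for complexity based cryptography. \emph{FOCS}, 1989.

\bibitem[ILPS22]{ILPS22} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.

\bibitem[KKMV23]{KKMV23} A.~Kalavasis, A.~Karbasi, S.~Moran, and G.~Velegkas. Statistical indistinguishability of learning algorithms. \emph{ICML}, 2023. arXiv:2305.14311.

\bibitem[KKVZ24]{KKVZ24} A.~Kalavasis, A.~Karbasi, G.~Velegkas, and F.~Zhou. On the computational landscape of replicable learning. \emph{NeurIPS}, 2024. arXiv:2405.15599.

\bibitem[KT02]{KT02} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{J. ACM}, 2002.

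\bibitem[LP20]{LP20} Y.~Liu and R.~Pass. On one-way functions and Kolmogorov complexity. \emph{FOCS}, 2020. arXiv:2009.11514.

\bibitem[NST26]{NST26} M.~Noivirt, J.~Sorrell, and E.~Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499, 2026.

\bibitem[RS18]{RS18} L.~Rotem and G.~Segev. Injective trapdoor functions via derandomization: How strong is Rudich's black-box barrier? \emph{TCC}, 2018.

\bibitem[SV03]{SV03} A.~Sahai and S.~Vadhan. A complete problem for statistical zero knowledge. \emph{J. ACM}, 2003.

\bibitem[Yao82]{Yao82} A.~Yao. Theory and applications of trapdoor functions. \emph{FOCS}, 1982.

\end{thebibliography}
\end{document}
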